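# Exact Accuracy Limit of Reset-Free Identification of Piecewise-Constant Parameters under Finite Excitation Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—The identification of $n$ piecewise-constant parameters with values in $[-1;1]$ from a linear regression with a normalized scalar regressor is considered. Each interval of constancy carries an excitation level of at least $\alpha$. The number of jumps, their times and the end of the excitation are unknown. The estimators under study use no resetting: they have $m\ge n$ bounded states, Lipschitz dynamics that contract at a rate of at most $\gamma$, and a uniformly continuous output map. The infimum of their worst-case residual error in the maximum norm is proved to be exactly

$$\frac{1}{\lceil e^{m\gamma\alpha/n}\rceil-1}.$$

For linear estimators it is exactly $\min\{1,\,1/(e^{m\gamma\alpha/n}-1)\}$. Both values are approached by an explicit bank of first-order filters that receive the data in turn. Linear filters with constant coefficients cannot achieve this: for fixed $m$ and $\gamma\alpha\to\infty$, their best error is $e^{-(1+o(1))\gamma\alpha}$. The exact limit is also found for noise bounded by a fixed fraction of the regressor.

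## I. INTRODUCTION

The constant parameters of a linear regression equation (LRE) can be identified exponentially fast under finite excitation (FE) of the regressor, because a filter can retain the data after the excitation has ended. When the parameters jump, the filter also retains data on their outdated values. The known remedies fall into three groups.

1) *Forgetting.* Old data are discounted at a constant or variable rate, as in [2].
2) *Delays.* The estimate is computed from a sliding window [3], [4]. In continuous time this requires an infinite-dimensional state.
3) *Resetting.* The state is reinitialized at known switching times [5], at detected ones [6], or periodically [1], [7].

The starting point of this paper is the method of Glushchenko, Petrov and Lastochkin [1]. They observe that forgetting filters were known to recover switched parameters only under persistent excitation. They therefore normalize the scalar regressor produced by dynamic regressor extension and mixing (DREM) [8], and reset their filter periodically until a deadline $T^+$. The error converges to zero if $T^+$ lies between the last jump and the end of the excitation. If a jump occurs later, only boundedness is obtained.

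Two improvements suggest themselves. One is to remove the deadline, which requires prior knowledge. The other is to remove the resets, whose implementation is regarded as problematic in [3]. As far as the final convergence is concerned, either improvement is possible alone (Remark 2). It is shown here that an estimator described by finitely many Lipschitz differential equations cannot have both. For the class specified in the abstract, the resulting loss of accuracy is computed exactly. The works [1]–[7] analyze particular algorithms, and no earlier lower bound for this problem is known to the author.

The principle that overwriting a memory requires contraction of the state space goes back to Landauer [9]. The closest mathematical results are Ruelle's entropy inequality [10] and the data-rate theorems of control and estimation [11], [12]. The latter compare the expansion of a *plant* with the capacity of a channel. The use of the Brunn–Minkowski inequality to settle the critical case is borrowed from [11]. Here it is the contraction of the *estimator* that is limited. Its reachable set may have zero volume and its dynamics need not be differentiable, so the Jacobian estimate is replaced by a theorem of Csikós [13] on unions of balls. The matching construction adapts the time-interleaving of analog-to-digital converters [14] to a clock driven by the excitation.

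Section II collects the notation and the cited results, and Section III states the problem. Section IV establishes the basic properties of reset-free estimators and constructs the near-optimal ones. The accuracy limits are given in Section V and evaluated in Section VI.

## II. PRELIMINARIES

The maximum norm is denoted by $|\cdot|$ and the Euclidean norm by $\|\cdot\|$. The open Euclidean unit ball of $\mathbb R^m$ is $\mathbb B$, vol is the Lebesgue measure, and sums of sets are Minkowski sums.

**Definition 1.** *A scalar regressor $\varphi$ is finitely exciting with level $\alpha>0$ over $[a;b]$ if $\int_a^b\varphi^2\,dt\ge\alpha$.*

The following published results are used.

**Lemma 1** (Csikós [13]). *If finitely many balls of fixed radii move continuously in $\mathbb R^m$ and no distance between their centers decreases, then the volume of their union does not decrease.*

**Lemma 2** (Brunn–Minkowski, see [15]). *If $U,V\subset\mathbb R^p$ are nonempty and bounded, and $U$, $V$, $U+V$ are measurable, then*
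$$\operatorname{vol}(U+V)^{1/p}\ge\operatorname{vol}(U)^{1/p}+\operatorname{vol}(V)^{1/p}.$$

**Lemma 3** (Ostrowski [16]). *If a square matrix $M$ satisfies $|M_{ii}|-\sum_{j\ne i}|M_{ij}|\ge c_i>0$ for all $i$, then $|\det M|\ge\prod_i c_i$.*

Two classical topological facts are also needed. If $m<p$, a continuous map from a cube of $\mathbb R^p$ to $\mathbb R^m$ is not injective. If the cube is centered at the origin, the map takes equal values at two opposite boundary points (the Borsuk–Ulam theorem).

## III. PROBLEM STATEMENT

The normalized regression of [1, Eq. (8)] is considered:

$$Y(t)=\varphi(t)\Theta(t),\qquad \varphi(t)\in[0;1],\qquad \Theta(t)\in K=[-1;1]^n. \tag{1}$$

The signals $Y$ and $\varphi$ are measured, and $\varphi$ is piecewise continuous. The accumulated excitation is $s(t)=\int_0^t\varphi^2\,d\tau$.

**Definition 2.** *A scenario consists of $\varphi$, $\Theta$ and time points $0=t_0<t_1<\dots<t_k=t_e$, with any finite $k\ge1$, such that:*

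1) *$\Theta$ is constant on each $[t_{i-1};t_i)$ and on $[t_{k-1};\infty)$;*
2) *$\varphi$ is finitely exciting with level $\alpha$ over each $[t_{i-1};t_i]$.*

The designer knows $\alpha$, but not $k$, $t_i$ or $t_e$. A *reset-free estimator* is a system

$$\dot x=f_\varphi(t,x,Y),\quad x(0)=x_0\in\mathbb R^m,\qquad \hat\Theta=h_\varphi(t,x,Y). \tag{2}$$

Here $f_\varphi$ is locally bounded, measurable in $t$, continuous in $Y$, and locally Lipschitz in $x$ uniformly on bounded sets of $(t,Y)$. Its solutions exist for all $t\ge0$ in every scenario.

The maps $f_\varphi$ and $h_\varphi$ at time $t$ may depend arbitrarily on the values of $\varphi$ on $[0;t]$. Thus clocks, gains and filters driven only by the regressor are not counted in $m$, and they may even be reset.

**Definition 3.** *Let $\gamma>0$. An estimator (2) belongs to $\mathcal E(m,\gamma)$ if there is $R>0$ such that $\|x(t)\|\le R$ in all scenarios and, on this ball, uniformly in $\varphi$, $t$ and the possible values of $Y$:*

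1) *$f_\varphi$ is Lipschitz in $x$ with some constant $L$;*
2) *$h_\varphi$ is uniformly continuous in $x$;*
3) *the forgetting rate is at most $\gamma$, that is,*
$$(x-x')^T\big(f_\varphi(t,x,Y)-f_\varphi(t,x',Y)\big)\ge-\gamma\|x-x'\|^2. \tag{3}$$

Condition (3) always holds with $\gamma=L$. No bounds are prescribed for $R$, $L$ or the modulus of continuity. Boundedness of the state is what gives (3) its meaning, since otherwise the substitution $x\to e^{ct}x$ would lower the rate at will.

**Definition 4.** *An estimator is linear if $x_0=0$, $f_\varphi=A_\varphi(t)x+B_\varphi(t)Y$, and $h_\varphi$ is linear in $(x,Y)$. A linear estimator is stationary if $A_\varphi$ and $B_\varphi$ are constant for $\varphi\equiv1$.*

Stationary estimators include the filter banks $\dot x=Ax+B\varphi Y$ with any time-varying linear output. They also include the gradient law

$$\dot{\hat\Theta}=\gamma\varphi(Y-\varphi\hat\Theta),\qquad\hat\Theta(0)=0. \tag{4}$$

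With $\tilde\Theta=\hat\Theta-\Theta$, the *residual error* of an estimator is its smallest uniform ultimate bound:

$$\varepsilon=\lim_{\tau\to\infty}\ \sup_{\text{scenarios}}\ \sup_{t\ge t_e+\tau}|\tilde\Theta(t)|. \tag{5}$$

Exponential convergence after $t_e$, with constants independent of the scenario, would give $\varepsilon=0$. The zero estimate gives $\varepsilon=1$. The law (4) keeps $\hat\Theta$ in $K$ and gives $\varepsilon\le2e^{-\gamma\alpha}$.

The goal is to find the infimum of $\varepsilon$ over $\mathcal E(m,\gamma)$ and to compare it with those of the two subclasses. The following constants are used:

$$\rho=e^{-\gamma\alpha},\qquad Q=e^{m\gamma\alpha/n},\qquad N=\lceil Q\rceil-1. \tag{6}$$

They satisfy $1\le N<Q\le N+1$ and $\rho^m=Q^{-n}$.

## IV. MAIN RESULT

The solution has two parts. Subsection A describes what every reset-free estimator must retain. Subsection B constructs a filter that uses the decay of all its states to discard outdated data.

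### A. Properties of reset-free estimators

For $\theta_1,\dots,\theta_k\in K$, the *test scenario* has $t_j=j\alpha$ and $\Theta=\theta_j$ on $[t_{j-1};t_j)$. Its regressor equals $1$ on $[0;k\alpha)$ and $0$ afterwards. The state $x(k\alpha)$ depends continuously on $(\theta_1,\dots,\theta_k)$. By causality, for $j\le k$ the state $x(j\alpha)$ is the same as in the test scenario $(\theta_1,\dots,\theta_j)$.

The first property does not need Definition 3. It combines backward uniqueness with the classical dimension argument for continuous encoders (see, e.g., [17]).

**Proposition 1.** *If an estimator (2) gives $\tilde\Theta(t)\to0$ in every test scenario with at most $k$ intervals, then $m\ge nk$. Hence no estimator (2) converges in all scenarios.*

*Proof.* Suppose that two test scenarios with $j\le k$ intervals give the same $x(j\alpha)$. Their later data are zero, so their later estimates coincide. The limits of these estimates are $\theta_j$ and $\theta_j'$, so $\theta_j=\theta_j'$.

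Both trajectories therefore solve the same equation on $[(j-1)\alpha;j\alpha]$. By backward uniqueness they agree at $(j-1)\alpha$. By induction, the continuous map $(\theta_1,\dots,\theta_k)\mapsto x(k\alpha)$ is injective on $K^k$, which requires $m\ge nk$. ∎

To bound the size of the error, fix a nonempty set $G\subset K$. Let $X_k$ be the set of states $x(k\alpha)$ in test scenarios with values in $G$, with $X_0=\{x_0\}$. Let $X_{k,\theta}\subset X_k$ consist of the states obtained with $\theta_k=\theta$.

**Proposition 2.** *Let an estimator in $\mathcal E(m,\gamma)$ have $\varepsilon<\varepsilon'$. Then there are maps $D_k:X_k\to\mathbb R^n$, $k\ge1$, with a common modulus of continuity, such that*
$$|D_k(x)-\theta|\le\varepsilon'\qquad\forall x\in X_{k,\theta}. \tag{7}$$
*For a linear estimator, the $D_k$ can be taken to be matrices bounded uniformly in $k$.*

*Proof.* By (5), there is $\tau$ such that $|\tilde\Theta(t_e+\tau)|\le\varepsilon'$ in every scenario. All test scenarios with $k$ intervals have the same regressor, and $Y=0$ after $k\alpha$. So $\hat\Theta(k\alpha+\tau)$ is a function $D_k$ of $x(k\alpha)$.

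This function is the composition of a flow with Lipschitz constant $e^{L\tau}$ and the uniformly continuous output map. In the linear case both maps are linear, and a common modulus of continuity bounds their norms. ∎

**Proposition 3.** *For an estimator in $\mathcal E(m,\gamma)$, all $r>0$, $k\ge0$ and $\theta\in G$,*
$$\operatorname{vol}(X_{k+1,\theta}+\rho r\mathbb B)\ge\rho^m\operatorname{vol}(X_k+r\mathbb B). \tag{8}$$

*Proof.* By causality, $X_{k+1,\theta}$ is the image of $X_k$ under the flow of (2) over $[k\alpha;(k+1)\alpha]$ with $\varphi\equiv1$ and $Y=\theta$. For two trajectories of this flow, (3) gives almost everywhere
$$\frac{d}{dt}\Big(e^{2\gamma t}\|x(t)-x'(t)\|^2\Big)\ge0 .$$

Thus the points $e^{\gamma(t-k\alpha)}x(t)$ move continuously, with nondecreasing distances, from $X_k$ to $\rho^{-1}X_{k+1,\theta}$. By Lemma 1, every finite $F\subset X_k$ satisfies
$$\operatorname{vol}(F+r\mathbb B)\le\operatorname{vol}(\rho^{-1}X_{k+1,\theta}+r\mathbb B).$$

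As $F$ increases to a countable dense subset of $X_k$, the sets $F+r\mathbb B$ exhaust $X_k+r\mathbb B$. Scaling by $\rho$ gives (8). ∎

### B. Interleaved filtering

Let $m\ge n$. In this subsection the parameters are numbered $0,\dots,n-1$ and the states $0,\dots,m-1$. Choose $T$ and $d$ with

$$0<d<T,\qquad nT+d\le\alpha,\qquad\text{and put }P=e^{m\gamma T}. \tag{9}$$

Then $1<P<Q$, and $P\to Q$ as $T\to\alpha/n$.

On the axis of the accumulated excitation $s$, introduce the windows $W_j=[jT;jT+d)$, $j\ge0$. During $W_j$, component $j\bmod n$ of the data is fed to state $j\bmod m$. For a Lipschitz function $g$, the filter is

$$\dot x_l=-\gamma\varphi^2x_l+\frac{\varphi^2}{d}\sum_{j\equiv l\ (\mathrm{mod}\ m)}\mathbf 1_{W_j}(s)\,e^{-\gamma(s-jT)}\,g\!\left(\frac{Y_{j\bmod n}}{\varphi}\right),\qquad x_l(0)=0. \tag{10}$$

The input term is taken to be zero when $\varphi=0$. It is Lipschitz in $Y$ uniformly in $\varphi$.

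For component $i$ at time $t$, let $j$ be the largest index with $j\equiv i\pmod n$ and $jT+d\le s(t)$. Let $p\in[0;1]$ be the fraction of the window $W_{j+m}$ that lies in $[0;s(t)]$. Define

$$z_i(t)=\frac{e^{\gamma(s(t)-jT)}\,x_{j\bmod m}(t)}{1+Pp}, \tag{11}$$

and put $z_i=0$ as long as there is no such $j$.

**Proposition 4.** *In every scenario, for $t\ge t_e$,*
$$z_i(t)=\bar g_i(t)+\xi_i(t). \tag{12}$$
*Here $\bar g_i$ is a weighted mean of values of $g(Y_i/\varphi)$ taken after $t_{k-1}$. The term $\xi_i$ is a combination of earlier values of $g$, with nonnegative weights whose total is at most $1/(P-1)$.*

*Proof.* Put
$$u_j(t)=\frac1d\int_0^t\mathbf 1_{W_j}(s(\tau))\,\varphi^2\,g(Y_{j\bmod n}/\varphi)\,d\tau,$$
and $u_j=0$ for $j<0$. Since $\dot s=\varphi^2$, the total weight in $u_j(t)$ is the fraction of $W_j$ that lies in $[0;s(t)]$. The solution of (10) is

$$x_l(t)=\sum_{j\equiv l\ (\mathrm{mod}\ m)}e^{-\gamma(s(t)-jT)}u_j(t). \tag{13}$$

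For $t\ge t_e$ we have $s(t)\ge\alpha$, so the index $j$ in (11) exists. Whenever it exists, its maximality gives

$$s(t)<(j+n)T+d\le jT+\alpha. \tag{14}$$

Hence $jT>s(t_e)-\alpha\ge s(t_{k-1})$. So $W_j$ and all later windows are traversed after $t_{k-1}$.

Also $s(t)<(j+n+1)T\le(j+2m)T$, so the window $W_{j+2m}$ has not begun. Substituting (13) into (11) gives
$$z_i=\frac{u_j+Pu_{j+m}}{1+Pp}+\frac{1}{1+Pp}\sum_{a\ge1}P^{-a}u_{j-am}.$$

The first term has total weight one. If $m=n$, both of its windows receive component $i$. If $m>n$, then $p=0$ and $u_{j+m}=0$. The second term has total weight at most $\sum_{a\ge1}P^{-a}=1/(P-1)$. ∎

Two estimators are built on this filter. The *linear* one is

$$g(v)=v,\qquad\hat\Theta_i=z_i. \tag{15}$$

The *staircase* one is defined for $N\ge2$. Choose $T$ so that $P>N$, and let
$$0<\delta<\frac1N,\qquad\kappa=\frac{N-1}{P-1}<1,\qquad c_a=-1+\frac{2a+1}{N},\quad a=0,\dots,N-1.$$
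Set

$$g(v)=a\ \text{ if }|v-c_a|\le\tfrac1N-\delta,\qquad H(z)=c_a\ \text{ if }z\in[a;a+\kappa],\qquad\hat\Theta_i=H(z_i). \tag{16}$$

Both $g$ and $H$ are extended continuously, affinely between consecutive plateaus and by constants beyond the extreme ones.

**Proposition 5.** *Both estimators belong to $\mathcal E(m,\gamma)$. In every scenario and for all $t\ge t_e$:*

1) *the estimator (15) gives $|\tilde\Theta(t)|\le1/(P-1)$;*
2) *the estimator (16) gives $|\tilde\Theta(t)|\le1/N+\delta$.*

*Proof.* The Jacobian of (10) in $x$ is $-\gamma\varphi^2I$, which gives the Lipschitz condition and (3). By (13), $|x_l|\le\frac{P}{P-1}\max_{[-1;1]}|g|$. By (14), the gain in (11) is at most $e^{\gamma\alpha}$. Since $H$ is Lipschitz, Definition 3 is satisfied.

Let $\theta$ be the final value of $\Theta_i$, so that $\bar g_i=g(\theta)$. Part 1 follows directly from (12).

For (16) we have $0\le g\le N-1$, so $0\le\xi_i\le\kappa$. If $\theta$ lies on the plateau $g=a$, then $H(z_i)=c_a$ and $|c_a-\theta|\le1/N$. Otherwise $\theta$ is within $\delta$ of the midpoint of some interval $[c_a;c_{a+1}]$, whose length is $2/N$. In that case $z_i\in[a;a+1+\kappa]$, so $H(z_i)\in[c_a;c_{a+1}]$. The error is then at most $1/N+\delta$. ∎

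**Remark 1.** Each state of (10) decays only at the rate $\gamma\varphi^2$. However, it is reused only after an excitation of $mT\approx m\alpha/n$, and it keeps decaying while the other states supply the estimate. This is the origin of the factor $m/n$ in the exponent.

**Remark 2.** If a valid deadline $T^+$ is known, an integrator switched on at $T^+$ recovers the final parameters without any reset. If resets are allowed, no deadline is needed. Indeed, take (15) with $m=n+1$, and set $x_{j\bmod m}$ to zero when $s$ reaches $jT$. This removes $\xi_i$ from (12), so $\tilde\Theta(t)=0$ for all $t\ge t_e$. The limits below are therefore the cost of giving up both features of [1].

## V. ACCURACY ANALYSIS

Three classes are examined in turn: all of $\mathcal E(m,\gamma)$, its linear members, and its stationary members. The infima of the residual error (5) over these classes are denoted by $\varepsilon^*$, $\varepsilon^*_{\rm lin}$ and $\varepsilon^*_{\rm st}$.

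**Theorem 1.** *If $m<n$, then $\varepsilon^*=1$. If $m\ge n$, then for all $\gamma,\alpha>0$*
$$\varepsilon^*=\frac{1}{\lceil e^{m\gamma\alpha/n}\rceil-1}. \tag{17}$$

The proof is given in Appendix A.

**Theorem 2.** *If $m\ge n$, then for all $\gamma,\alpha>0$*
$$\varepsilon^*_{\rm lin}=\min\left\{1,\ \frac{1}{e^{m\gamma\alpha/n}-1}\right\}. \tag{18}$$

The proof is given in Appendix B.

**Theorem 3.** *If $m\ge n$, then for all $\gamma,\alpha>0$*
$$\frac{e^{-\gamma\alpha}}{2\,[e(2\gamma\alpha+4m+3)]^m}\le\varepsilon^*_{\rm st}\le2e^{-\gamma\alpha}. \tag{19}$$
*The lower bound holds even if only scenarios with at most one jump are allowed.*

The proof is given in Appendix C.

**Remark 3.** For $Q\ge2$, the entire benefit of nonlinearity is that $Q$ is rounded up to an integer. Scheduling matters much more. For fixed $m$ and large $\gamma\alpha$, additional stationary filters improve on the gradient law by at most a polynomial factor. The windows of (10) multiply the exponent by $m/n$.

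These results have the following consequences, which are proved in Appendix D.

**Corollary 1.** *Let $m\ge n$ and $0<\varepsilon_0\le1$. An estimator in $\mathcal E(m,\gamma)$ with $\varepsilon<\varepsilon_0$ exists if and only if*
$$m\gamma\alpha>n\ln\big(\lfloor1/\varepsilon_0\rfloor+1\big). \tag{20}$$

**Corollary 2.** *Let $m\ge n$ and $0\le\nu<1$. Suppose that $Y=\varphi\Theta+w$, and that the scenarios include all measurable disturbances with $|w(t)|\le\nu\varphi(t)$. Then*
$$\varepsilon^*=\nu+\frac{1-\nu}{N}. \tag{21}$$

**Corollary 3.** *In the noise-free problem, let $K$ be the unit ball of an arbitrary norm, and let the error be measured in that norm. Then $\varepsilon^*\ge1/Q$. If $n$ divides $m$, then also $\varepsilon^*\le1/(Q-1)$.*

Condition (20) has a direct reading. Its left side is the largest logarithmic volume contraction available in time $\alpha$. Its right side is the information needed to specify the new parameter vector. Corollary 3 shows that, when $n$ divides $m$, the asymptotic law $\varepsilon^*\sim e^{-m\gamma\alpha/n}$ also holds in the Euclidean norm used in [1].

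## VI. NUMERICAL EXAMPLE

All numbers in this section are evaluations of the proved formulas. No simulation is involved.

### A. Noise-free case

Let $n=1$ and $\gamma=\alpha=1$. For the gradient law, the bound is $2/e\approx0.736$. The optimal values are listed in Table I.

TABLE I. OPTIMAL RESIDUAL ERRORS FOR $n=1$, $\gamma\alpha=1$

| $m$ | $N$ | $\varepsilon^*$ | $\varepsilon^*_{\rm lin}$ |
|---|---|---|---|
| 1 | 2 | 0.5 | 0.582 |
| 2 | 7 | 0.143 | 0.157 |
| 4 | 54 | 0.0185 | 0.0187 |
| 8 | 2980 | $3.36\cdot10^{-4}$ | $3.36\cdot10^{-4}$ |

For $m=4$, the linear estimator (15) with $T=0.95$ and $d=0.05$ has $P\approx44.7$ and an error below $0.023$. With $T=0.998$ and $d=0.002$ we get $P>54$, so the staircase estimator guarantees $1/54+\delta$.

For $m=4$ and $\gamma\alpha=10$, every stationary estimator in the class has $\varepsilon>1.7\cdot10^{-13}$, whereas $\varepsilon^*\approx4.2\cdot10^{-18}$.

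### B. Noise-contaminated case

Let $n=1$, $\gamma\alpha=1$ and $\nu=0.01$. Formula (21) gives $0.151$, $0.0283$ and $0.0103$ for $m=2$, $4$ and $8$. So eight states bring the error to within about $3\%$ of the noise level.

These are worst-case values for bounded disturbances. Narrow windows average random noise poorly, and no optimality is claimed for such noise.

## VII. CONCLUSION

A finite-dimensional Lipschitz estimator cannot dispense with both the resets and the deadline of [1] and still identify piecewise-constant parameters exactly under FE. For $m\ge n$ bounded states, forgetting rate at most $\gamma$ and a uniformly continuous output, the worst-case residual error has infimum $1/(\lceil e^{m\gamma\alpha/n}\rceil-1)$. Interleaved first-order filters approach this value. For fixed $m>n$, stationary linear filters miss even its exponent.

The exact limits for vector regressors and for stochastic noise are left for further research.

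## APPENDIX

### A. Proof of Theorem 1

The zero estimate gives $\varepsilon^*\le1$. If $m\ge n$ and $N\ge2$, Proposition 5 with $\delta\to0$ gives $\varepsilon^*\le1/N$. It remains to prove the lower bounds.

Let $m<n$. By the Borsuk–Ulam theorem, there is $\theta$ with $|\theta|=1$ such that the one-interval test scenarios $\theta$ and $-\theta$ give the same $x(\alpha)$. Their later estimates coincide, so $\varepsilon\ge1$.

Let $m\ge n$, and suppose that an estimator has $\varepsilon<\varepsilon'<1/N$. Take the grid
$$G=\{-1+2a/N:\ a=0,\dots,N\}^n,$$
which has $(N+1)^n$ points. If $x\in X_{k,\theta}$ and $x'\in X_{k,\theta'}$ with $\theta\ne\theta'$, then (7) gives
$$|D_k(x)-D_k(x')|\ge2/N-2\varepsilon'>0.$$

The maps $D_k$ have a common modulus of continuity. Hence there is $r>0$, independent of $k$, such that $\|x-x'\|\ge2r$ for all such pairs. In particular, the sets $X_{k+1,\theta}+\rho r\mathbb B$, $\theta\in G$, are disjoint.

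By (6), $(N+1)^n\rho^m=((N+1)/Q)^n\ge1$. Summing (8) over $\theta\in G$ therefore gives

$$\operatorname{vol}(X_{k+1}+\rho r\mathbb B)\ge\operatorname{vol}(X_k+r\mathbb B). \tag{A1}$$

Define $a_k>0$ by $\operatorname{vol}(X_k+r\mathbb B)=a_k^m\operatorname{vol}(\mathbb B)$. Since
$$X_{k+1}+r\mathbb B=(X_{k+1}+\rho r\mathbb B)+(1-\rho)r\mathbb B,$$
Lemma 2 and (A1) yield

$$a_{k+1}\ge a_k+(1-\rho)r. \tag{A2}$$

Thus $a_k\to\infty$. But all states lie in the ball of radius $R$, so $a_k\le R+r$. This contradiction proves $\varepsilon\ge1/N$. ∎

### B. Proof of Theorem 2

The upper bound follows from the zero estimate and from Proposition 5 with $P\to Q$.

For the lower bound, let a linear estimator have $\varepsilon<\varepsilon'<1$, and take $G=K$. By linearity,
$$X_{k+1}=X_{k+1,0}+\Gamma_kK$$
for some $m\times n$ matrix $\Gamma_k$. The set $X_{k+1,0}$, obtained with $\theta_{k+1}=0$, is compact, convex and symmetric about the origin.

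Let $c$ bound the Euclidean norms of the rows of all the matrices $D_k$ of Proposition 2. Choose $r>0$ such that $\varepsilon''=\varepsilon'+cr<1$. Fix $k$ and write
$$D=D_{k+1},\qquad\Gamma=\Gamma_k,\qquad M=D\Gamma,\qquad\sigma_i=\sum_j|(M-I)_{ij}|,\qquad S=X_{k+1,0}+\rho r\mathbb B.$$

By (7), $|Dx+(M-I)\theta|\le\varepsilon'$ for all $x\in X_{k+1,0}$ and $\theta\in K$. Maximizing the modulus of row $i$ over $\theta$ gives $|(Dx)_i|+\sigma_i\le\varepsilon'$. Hence $\sigma_i<1$, and

$$|(Dx)_i|\le\varepsilon''-\sigma_i\le\varepsilon''(1-\sigma_i)\qquad\forall x\in S. \tag{B1}$$

By Lemma 3, $M$ is invertible and

$$\operatorname{vol}(MK)\ge2^n\prod_i(1-\sigma_i). \tag{B2}$$

Introduce the linear coordinates
$$x\mapsto(\zeta,u)=(x-\Gamma M^{-1}Dx,\ Dx)\in\ker D\times\mathbb R^n.$$
In these coordinates $\Gamma\theta$ becomes $(0,M\theta)$. So if $S_\zeta\subset\mathbb R^n$ is the section of $S$ at a fixed $\zeta$, the corresponding section of $S+\Gamma K$ is $S_\zeta+MK$.

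By (B1) and (B2), $\operatorname{vol}(S_\zeta)\le(\varepsilon'')^n\operatorname{vol}(MK)$. For every nonempty section, Lemma 2 then gives
$$\operatorname{vol}(S_\zeta+MK)\ge(1+1/\varepsilon'')^n\operatorname{vol}(S_\zeta).$$

Integrate over $\zeta$ (there is only one section if $m=n$). Using the inclusion $S+\Gamma K\subset X_{k+1}+r\mathbb B$ and (8) with $\theta=0$, we obtain

$$\operatorname{vol}(X_{k+1}+r\mathbb B)\ge(1+1/\varepsilon'')^n\operatorname{vol}(S)\ge\left(\frac{1+1/\varepsilon''}{Q}\right)^{n}\operatorname{vol}(X_k+r\mathbb B). \tag{B3}$$

These volumes are positive and bounded in $k$, so $1+1/\varepsilon''\le Q$. Letting $r\to0$ and then $\varepsilon'\to\varepsilon$ gives $\varepsilon\ge1/(Q-1)$. ∎

### C. Proof of Theorem 3

The upper bound is given by (4), with $m-n$ idle states added. The lower bound is an extrapolation argument of Turán's type [18], which is written out in full.

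Let a stationary estimator have matrices $A,B$ for $\varphi\equiv1$, and let $\varepsilon<\varepsilon'$. By (3), the eigenvalues of $A$ have real parts at least $-\gamma$. Take $\varphi=1$ on $[0;3\alpha)$, $\varphi=0$ afterwards, and $t_e=3\alpha$.

Let $e_1$ be the first coordinate vector. For $u\in[\alpha;2\alpha]$, consider the scenario in which $\Theta$ jumps from $e_1$ to $0$ at time $3\alpha-u$. With $\tau$ as in Proposition 2, the first component of $\hat\Theta(t_e+\tau)$ is
$$F(u)=c^T\int_u^{3\alpha}e^{Av}Be_1\,dv$$
for a fixed vector $c$. In the scenario $\Theta\equiv e_1$ this component equals $F(0)$. Therefore

$$F(0)\ge1-\varepsilon',\qquad|F(u)|\le\varepsilon'\quad\forall u\in[\alpha;2\alpha]. \tag{C1}$$

Adding an integrator to the system $(A,Be_1,c^T)$ gives a representation $F(u)=\bar c^Te^{\bar Au}\bar b$. Here $\bar A$ has order $m+1$, and its eigenvalues are zero and those of $A$. Put
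$$J=2m+\lceil\gamma\alpha\rceil,\qquad\Delta=\frac{\alpha}{J-m},\qquad E=e^{-\bar A\Delta},\qquad\Lambda=e^{\gamma\Delta}.$$

The eigenvalues $\lambda_0,\dots,\lambda_m$ of $E$ have moduli at most $\Lambda$. Define
$$F_l=F((J-l)\Delta)=\bar c^TE^le^{\bar AJ\Delta}\bar b.$$
Then $F_J=F(0)$. Since $(J-m)\Delta=\alpha$ and $J\Delta\le2\alpha$, we have $|F_l|\le\varepsilon'$ for $0\le l\le m$.

Newton's interpolation formula and the Cayley–Hamilton theorem give

$$E^J=\sum_{j=0}^m\pi_j\prod_{i<j}(E-\lambda_iI), \tag{C2}$$

where $\pi_j$ is the sum of all monomials of degree $J-j$ in $\lambda_0,\dots,\lambda_j$. Hence $|\pi_j|\le\binom Jj\Lambda^{J-j}$. The moduli of the coefficients of $\prod_{i<j}(z-\lambda_i)$ sum to at most $(2\Lambda)^j$. It follows from (C1) and (C2) that
$$1-\varepsilon'\le F_J\le\varepsilon'\Lambda^J\sum_{j=0}^m\binom Jj2^j\le\varepsilon'\Lambda^J(1+2J)^m.$$

Finally, $\gamma\Delta\le1$ gives $\Lambda^J=e^{\gamma\alpha+m\gamma\Delta}\le e^{\gamma\alpha+m}$, and $1+2J\le2\gamma\alpha+4m+3$. So
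$$1\le2\varepsilon'e^{\gamma\alpha}[e(2\gamma\alpha+4m+3)]^m.$$
Letting $\varepsilon'\to\varepsilon$ proves (19). ∎

### D. Proofs of the Corollaries

*Corollary 1.* By Theorem 1, the required estimator exists exactly when $N>1/\varepsilon_0$. This means $N\ge\lfloor1/\varepsilon_0\rfloor+1$. Since $N$ is the largest integer strictly below $Q$, it is equivalent to $Q>\lfloor1/\varepsilon_0\rfloor+1$. ∎

*Corollary 2.* Let $\mathbf 1$ be the vector of ones. Noise-free data with parameters $\Theta(t)\in(1-\nu)K$ are also produced by the parameters $\Theta\pm\nu\mathbf 1$ with the disturbances $w=\mp\nu\varphi\mathbf 1$. Moreover,
$$\max_\pm|\hat\Theta-\Theta\mp\nu\mathbf 1|=|\hat\Theta-\Theta|+\nu.$$
Theorem 1, scaled to the cube $(1-\nu)K$, now gives the lower bound.

For the upper bound, use the zero estimate if $N=1$. Otherwise use (16) with $g(v/(1-\nu))$ in place of $g(v)$ and $(1-\nu)H$ in place of $H$. The proof of Proposition 4 does not use the form of $Y$, so it still applies. By the intermediate value theorem, $\bar g_i=g(v/(1-\nu))$ for some $v$ with $|v-\Theta_i|\le\nu$.

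Let $\bar v$ be the point of $[-(1-\nu);1-\nu]$ nearest to $v$. Replacing $v$ by $\bar v$ does not change $\bar g_i$. Also $|\bar v-\Theta_i|\le\nu$, because $|\Theta_i|\le1$. The proof of Proposition 5 gives $|\hat\Theta_i-\bar v|\le(1-\nu)(1/N+\delta)$. Letting $\delta\to0$ proves (21). ∎

*Corollary 3.* In this proof $|\cdot|$ denotes the chosen norm. Propositions 2 and 3 remain valid.

Suppose that $\varepsilon<1/Q$, and take $G=K$. Choose $\varepsilon'>\varepsilon$ and $\eta>0$ with $\varepsilon'+\eta\le1/Q$. Then choose $r>0$ such that $\|x-x'\|<2r$ implies $|D_k(x)-D_k(x')|\le\eta$ for all $k$.

Fix $k$ and put $S_\theta=X_{k+1,\theta}+\rho r\mathbb B$. Let $z$ be at distance less than $\rho r$ from some $x\in X_{k+1}$. By (7), every $\theta$ with $z\in S_\theta$ satisfies $|\theta-D_{k+1}(x)|\le1/Q$. Such $\theta$ occupy at most the fraction $Q^{-n}=\rho^m$ of the volume of $K$.

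The set $\{(\theta,z):z\in S_\theta\}$ is relatively open, by continuous dependence on $\theta$. So Fubini's theorem and (8) give
$$\rho^m\operatorname{vol}(X_{k+1}+\rho r\mathbb B)\ge\frac1{\operatorname{vol}K}\int_K\operatorname{vol}(S_\theta)\,d\theta\ge\rho^m\operatorname{vol}(X_k+r\mathbb B).$$
This is (A1), which leads to the same contradiction through (A2).

If $n$ divides $m$, apply to each component the scalar version of (15) with $m/n$ states. The weights in Proposition 4 are then the same for all components. So $\tilde\Theta$ is a nonnegative combination of points of $K$ with total weight at most $1/(P-1)$, where $P=e^{m\gamma T/n}$. Letting $T\to\alpha$ gives $\varepsilon^*\le1/(Q-1)$. ∎

## REFERENCES

[1] A. Glushchenko, V. Petrov, and K. Lastochkin, "Exponential convergence of piecewise-constant parameters identification under finite excitation condition," arXiv:2106.02108, 2021.

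[2] N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, "Composite model reference adaptive control with parameter convergence under finite excitation," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018.

[3] R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi, and A. Bobtsov, "New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases," arXiv:1908.05125, 2019.

[4] R. Ortega, A. Bobtsov, and N. Nikolaev, "Parameter identification with finite-convergence time alertness preservation," arXiv:2012.00369, 2020.

[5] R. Ortega, J. G. Romero, and S. Aranovskiy, "A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor," arXiv:2205.00099, 2022.

[6] A. Glushchenko and K. Lastochkin, "Unknown piecewise constant parameters identification with exponential rate of convergence," arXiv:2203.11685, 2022.

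[7] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[8] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, 2017.

[9] R. Landauer, "Irreversibility and heat generation in the computing process," *IBM J. Res. Dev.*, vol. 5, no. 3, 1961.

[10] D. Ruelle, "An inequality for the entropy of differentiable maps," *Bol. Soc. Brasil. Mat.*, vol. 9, 1978.

[11] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, no. 1, 2007.

[12] C. Kawan, "Exponential state estimation, entropy and Lyapunov exponents," arXiv:1605.03210, 2016.

[13] B. Csikós, "On the volume of the union of balls," *Discrete Comput. Geom.*, vol. 20, pp. 449–461, 1998.

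[14] W. C. Black and D. A. Hodges, "Time interleaved converter arrays," *IEEE J. Solid-State Circuits*, vol. 15, no. 6, 1980.

[15] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, pp. 355–405, 2002.

[16] A. Ostrowski, "Sur la détermination des bornes inférieures pour une classe des déterminants," *Bull. Sci. Math.*, vol. 61, 1937.

[17] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

[18] P. Turán, *On a New Method of Analysis and Its Applications*. New York: Wiley, 1984.
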